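# The Price of Fixed Coins in Competitive Game Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The covering algorithm of Rosin and Belew solves an $N\times N$ game with specification number 1 in $O(\log^2N)$ expected steps, provided its first-player learner samples uniformly. The second-player learner may be arbitrary. We ask what remains of this guarantee when the first learner's coins are fixed in advance, independently of the game, and the second learner is the worst one for those coins. We consider *blind* first-player learners, which see the game only through the sets of strategies they may return. Our central result (Theorems 3 and 6) is that the best blind learner then needs
$$\exp\big((1+o(1))\sqrt{\ln N\,\ln\ln N}\big)$$
steps. The lower bound allows unlimited memory and computation, and a random preference order attains it. The loss comes from retaining every opponent. With almost every fixed preference order, a deterministic algorithm that knows the order and discards most opponents needs only $O(\log^2N)$ calls against every second-player learner. This is optimal among all competitive algorithms with blind learners, even when the coins are hidden.

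## 1 Introduction

A competitive algorithm learns a game by repeatedly asking for strategies that defeat earlier ones. Rosin and Belew [14] formalized this approach and proposed the *covering algorithm*, in which each new strategy must defeat all previous opponents. With worst-case strategy learners it can be led along an exponentially long chain of small improvements. Their Theorem 4 shows that randomizing the first-player learner removes this danger, whatever the second-player learner does.

It is natural to try to strengthen that theorem by tossing the coins once and for all. A program run with a fixed seed is deterministic, and so is a learner that returns the simplest acceptable strategy. Theorem 4 of [14] says that for every second-player learner, most coin sequences are good. Are most coin sequences good for every second-player learner?

We show that they are not, for any first-player learner that sees the game only through its sets of acceptable answers. We also determine the resulting cost, including the constant in the exponent. It is superpolynomial in the length of a strategy, but much smaller than the number of strategies. Polynomial time can be restored by giving up the requirement that all previous opponents be defeated.

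Section 2 describes the model and related work. Section 3 gives the cost that no competitive algorithm with a blind learner can avoid. Section 4 shows that every preference order makes the covering algorithm slow on a simple guessing game. Section 5 proves the matching bounds for fixed coins. Section 6 gives an algorithm that forgets and meets the bound of Section 3, and Section 7 lists open questions.

## 2 Preliminaries

### 2.1 Games

A game has finite sets $\mathcal H$ and $\mathcal X$ of first- and second-player strategies, and names a winner for each pair. As in [14], we assume that some $h\in\mathcal H$ is *perfect*, meaning that it defeats all of $\mathcal X$. The *specification number* $k$ is the least number of second-player strategies that together defeat every imperfect member of $\mathcal H$.

Fix $k'\ge k$. A *team* is a nonempty set of at most $k'$ second-player strategies. It defeats $h$ if one of its members does. Write
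$$N=|\mathcal H|,\qquad n=\ln N,\qquad d=k'\ln|\mathcal X|,$$
so that there are at most $e^d$ teams. Asymptotic statements refer to $n\to\infty$. Several results assume that, for a fixed $\gamma>0$,
$$n^{1/2+\gamma}\le\ln|\mathcal X|\le d\le n^{1/\gamma}.\tag{1}$$
Under this assumption we put
$$\Lambda=\sqrt{2n\ln(d/\sqrt n)}.$$
The abstract describes the case $|\mathcal X|=N$, $k=k'=1$, where $\Lambda=\sqrt{\ln N\ln\ln N}$.

### 2.2 Learners and Competitive Algorithms

The first-player learner $L_1$ is passed a set of second-player strategies. It returns a member of the *feasible set*, which consists of the strategies that defeat all of them. The second-player learner $L_2$ is passed a set of first-player strategies and returns a team that defeats all of them. It reports failure exactly when the set contains a perfect strategy.

A *competitive algorithm* obtains strategies only from these learners, and may play the strategies it has obtained against each other. Step $t$ of the covering algorithm is
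$$h_t=L_1(X_1\cup\dots\cup X_{t-1}),\qquad X_t=L_2(\{h_1,\dots,h_t\}).$$
If $L_1$ samples uniformly with fresh coins, the proof of Theorem 4 in [14] bounds the expected number of steps by $O(dn)$.

### 2.3 Blind Learners and Fixed Coins

A lower bound for all first-player learners needs a restriction, since a learner that inspects the whole game can return a perfect strategy at once. Call $L_1$ *blind* if its answer depends only on its coins and on the feasible sets of its calls so far, including the current call. The coins are independent of the game. A blind learner may know $\mathcal H$, $|\mathcal X|$ and $k'$, and its computation is unrestricted.

The uniform learner is blind. So is the learner given by a *preference order*, which is a linear order on $\mathcal H$: it returns the first feasible strategy. This models minimizing a fixed measure of complexity, as in Occam's razor [5].

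Suppose the order is uniformly random and $L_2$ is independent of it. At each step of the covering algorithm, the order induced on the remaining feasible set is then still uniform, so the $O(dn)$ bound applies. By *fixed coins* we mean a different order of choices: first the game, then the coins of $L_1$, and then $L_2$.

### 2.4 Related Work

The closest work is [14]. Its Lemma 2 gives a lower bound in which both learners are chosen to suit the game. In our Theorem 3, the distribution of games and the first-player learner are chosen without reference to each other. Rosin and Belew also announce that their upper bound is nearly tight, deferring the proof to a long version. Our Theorem 1 is tight to a constant factor in the number of calls and covers all competitive algorithms with blind learners. The sampling argument behind their upper bound has relatives in [6, 7, 9], and our upper bounds use it too.

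Hazan and Koren [12] and Zhang and Sandholm [15] prove lower bounds for solving games with best-response oracles. Dziwoki and Horčík [10] study the benefit of randomly perturbing such oracles. These oracles use the payoffs, and the papers do not address our question about fixed coins.

The effect of an adversary's knowledge on randomized algorithms is a classical subject [4]. White-box adversaries [1] see past coins, which does not harm the argument in [14]. Our adversary also knows future coins. Chornomaz, Koren, Moran and Waknine [8] use our order of choices in a data poisoning problem, and find that revealing the seed costs nothing there.

The proof of Theorem 3 was suggested by the spread lemma [2] and its second moment proof [13]. We cannot apply that lemma directly, because our learner watches the random sets and adapts to them.

## 3 Limits on Competitive Algorithm Performance

We first establish the benchmark. Here $L_2$ remembers its earlier calls but knows nothing about the coins.

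**Theorem 1** *Assume (1). For every competitive algorithm and every blind $L_1$, both possibly randomized, there are a game with $k=1$ and a learner $L_2$ for which, with probability at least $4/5$, it takes $\Omega(dn)$ calls to $L_1$ to obtain a perfect strategy.*

**Proof:** The idea is for $L_2$ to keep a short summary of the strategies it has seen, much as in sketches for counting distinct elements [3].

Let $m=\lfloor\frac12\ln|\mathcal X|\rfloor$ and $z_{\max}=k'mn/4$. Choose the perfect strategy $h^*$ uniformly. Give every other strategy an independent *cell* $(a,c)$. The class $a$ is uniform in $\{1,\dots,k'\}$, and independently $c\ge1$ is geometric with mean $m$.

There is a second-player strategy $(a,z,E)$ for each class $a$, integer $0\le z\le z_{\max}$, and set $E$ of integers greater than $z$ with
$$\sum_{c\in E}(c-z)\le m^2/8.\tag{2}$$
It defeats the cells $(a,c)$ with $c\le z$ or $c\in E$. Condition (2) implies $|E|\le m/2$. For given $z$, the number of sets $E$ is at most
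$$e^{m/4}\prod_{i\ge1}(1+e^{-2i/m})\le e^m.$$
There is thus room in $\mathcal X$ for all these strategies and for one, $x^*$, that defeats everything except $h^*$. The remaining strategies defeat nothing.

The learner $L_2$ keeps a team $\{(a,z_a,E_a):a\le k'\}$, initially with $z_a=0$ and $E_a=\emptyset$. It processes the strategies passed to it one at a time. On meeting an undefeated strategy in cell $(a,c)$, it adds $c$ to $E_a$. It then increments $z_a$ until (2) holds, dropping elements of $E_a$ that no longer exceed $z_a$. It answers with its current team, or with $x^*$ once $\sum_az_a>z_{\max}$. The defeated set only grows.

Fix all coins, and let $T=\lfloor k'mn/1280\rfloor$. Stop the run when $L_1$ returns $h^*$, when $\sum_a z_a>z_{\max}$, or just before call $T+1$ to $L_1$. Reveal whether each answer of $L_1$ is $h^*$. After each update, reveal the cell just processed and the sets defeated by the members of the current team. This information determines everything that $L_1$ and the algorithm see.

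Let $W$ be the currently undefeated set. Given the revealed information, $h^*$ is uniform among the members of $W$ not yet returned. The other members of $W$ have independent cells, conditioned on being undefeated.

Consider $Q=\sum_a\sum_{c\in E_a}(c-z_a)^2$. Given its class, a newly inserted offset $c-z_a$ is geometric with mean $m$, conditioned on avoiding values of total probability at most $1/2$. An insertion therefore raises $Q$ by at most $4m^2$ in expectation. An increment of $z_a$ lowers $Q$ by
$$\sum_{c\in E_a}\big(2(c-z_a)-1\big)>m^2/8.$$
There are at most $T$ insertions, so $\mathbb E\sum_az_a\le32T$. Hence $\sum_a z_a$ exceeds $z_{\max}$ with probability at most $1/10$.

Until that happens, some class has $z_a\le mn/4$, so $W$ contains a whole cell with $c\le mn/4+m$. Each such cell has probability at least $4^{-n/4-1}/(k'm)\ge N^{-0.4}$. By Chebyshev's inequality and a union bound, all of them have at least $\sqrt N$ members with probability $1-o(1)$. The probability that $L_1$ returns $h^*$ at a time when $|W|\ge\sqrt N$ is at most $T/(\sqrt N-T)=o(1)$.

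Thus $T$ calls succeed with probability at most $1/10+o(1)$. Averaging over the coins and then fixing the game completes the proof. $\Box$

## 4 A Simple Game That Defeats Every Preference Order

The following example shows how knowledge of future answers can be used. While $L_2$ leads the learner along one chain, it clears the way for a longer one.

**Example 1 (Relabeled Guessing Games)** Let $N$ be prime and $\mathcal H=\{0,\dots,N-1\}$. A second-player strategy is a union of at most $I$ intervals that contains $N-1$. A game is specified by a map $\varphi(h)=uh+v\bmod N$ with $u\ne0$, and $h$ defeats $x$ when $\varphi(h)\in x$. The strategy $\{N-1\}$ shows that $k=1$, and we take $k'=1$. Up to relabeling, these are guessing games from Example 2 of [14]. Their outcomes are computed by circuits of size polynomial in $I$ and $n$.

**Theorem 2** *Let $r\ge2$ be an integer with $\ln r=o(n)$, and let $I=r+4$. For every preference order there are a relabeled guessing game and a learner $L_2$ on which the covering algorithm takes at least $\exp\big((\frac12-o(1))\sqrt{n\ln r}\big)$ steps.*

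**Proof:** Put $m=\lfloor\sqrt{n/(4\ln r)}\rfloor$, $w=r^m$ and $K=w^4$, so that $K^m\le N$. Let $U_0$ contain all labels. For $1\le i\le m$, let $U_i$ contain the largest $K^{m-i}$ labels. Call the interval $U_{i-1}\setminus U_i$ *layer* $i$.

Choose $u$ and $v$ uniformly, allowing $u=0$ for now, so that labels are pairwise independent. Consider the first $\lceil2w^2N/|U_{i-1}|\rceil$ strategies in the preference order. By Chebyshev's inequality, fewer than $w^2$ of them have labels in $U_{i-1}$ with probability at most $2/w^2$. One of them has a label in $U_i$ with probability at most $3/w^2$. Since $5m/w^2+1/N<1$, we can fix $\varphi$ with $u\neq0$ so that neither event occurs for any $i$.

Identify strategies with their labels. The $w^2$ most preferred members of $U_{i-1}$ now lie in layer $i$. By the Erdős–Szekeres theorem [11], any $w^2$ distinct numbers in sequence have a monotone subsequence of length $w$. So these members, listed in preference order, have a numerically monotone subsequence of length $r^{i-1}$. Call it *chain* $i$, taking chain 1 to be the most preferred strategy. The rest of layer $i$ consists of at most $r^{i-1}+1$ intervals, its *gaps*.

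Phase $i$ has $r^{i-1}$ steps. At its $t$-th step, $L_2$ returns the strategy that defeats exactly the following:

1. All layers before layer $i$.
2. The interval spanned by the first $t$ members of chain $i$, or all of layer $i$ at the last step of the phase.
3. If $i<m$, the next $r+1$ gaps of layer $i+1$, or as many as remain.

The complement of this set contains $N-1$ and has at most $r+4$ intervals.

We claim that $L_1$ returns chain $i$, in order, during phase $i$. This is immediate for $i=1$. Phase $i$ removes every gap of layer $i+1$, because $(r+1)r^{i-1}\ge r^i+1$. At its end, the feasible set is therefore chain $i+1$ together with $U_{i+1}$. The whole chain precedes $U_{i+1}$ in preference, and by monotonicity no member of the chain is defeated before it is returned. This proves the claim.

Each answer of $L_2$ defeats all strategies returned so far, so it is legal. The last phase alone has $r^{m-1}$ steps. $\Box$

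Six intervals already force a superpolynomial number of steps. This argument, however, relies on the learner keeping its preferences when other strategies are removed. A general blind learner need not do so.

## 5 The Covering Algorithm with Fixed Coins

### 5.1 A Lower Bound for All Blind Learners

**Theorem 3** *Assume (1), and fix $0<\varepsilon<1$. There is a distribution on games with $k=1$ such that, for every deterministic blind $L_1$, with probability $1-o(1)$ some $L_2$ makes the covering algorithm take more than $e^{(1-\varepsilon)\Lambda}$ steps. The $o(1)$ term does not depend on $L_1$.*

*Consequently, for every randomized blind $L_1$ there is a single game in which, with probability $1-o(1)$ over the coins, such an $L_2$ exists.*

The idea is to use two kinds of random sets. Small sets $C_1,C_2,\dots$ form a chain that the learner would follow only by extreme bad luck. A large supply of further sets lets $L_2$ vary the feasible sets. We show that some sequence of variations produces that bad luck.

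**The game.** Put
$$T=\lfloor e^{(1-\varepsilon)\Lambda}\rfloor,\qquad r=\lfloor d/\sqrt n\rfloor,\qquad R=\ln(r/2),\qquad B=\lceil\sqrt{|\mathcal X|}\,\rceil.$$
By (1), we have $R=(1+o(1))\ln(d/\sqrt n)=\Theta(\ln n)$ and $Tk'=|\mathcal X|^{o(1)}$. Define
$$\Phi(t)=\frac{(\ln t+R^2)^2}{2R},\qquad g_t=\Phi(t+1)-\Phi(t).$$
Let $\delta_1=1-1/n$, let $\delta_t=1/t$ for $t\ge2$, and write $\Delta_t=\delta_1\cdots\delta_t$.

Choose $h^*$ uniformly. For $t\le T$, $a\le k'$ and $b\le B$, form subsets $C_t$ and $D_{t,a,b}$ of $\mathcal H\setminus\{h^*\}$. Each strategy joins $C_t$ with probability $\delta_t$ and joins $D_{t,a,b}$ with probability $1-e^{-g_t/k'}$, all independently. The second-player strategy $x_{t,a,b}$ defeats exactly
$$C_1\cup\dots\cup C_t\cup D_{t,a,b}.$$
One more strategy, $x^*$, defeats everything except $h^*$. The others defeat nothing. There is room for these strategies, since $Tk'B+2\le|\mathcal X|$.

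**Plans.** Fix a deterministic blind $L_1$. A *plan* $\beta$ assigns a value $\beta(t,a)\in\{1,\dots,B\}$ to each pair $(t,a)$. It specifies teams $X_t=\{x_{t,a,\beta(t,a)}:a\le k'\}$ and feasible sets
$$Y_1=\mathcal H,\qquad Y_{t+1}=Y_t\setminus\Big(C_t\cup\bigcup_aD_{t,a,\beta(t,a)}\Big).$$
Let $h_t$ be the answer of $L_1$ on $Y_1,\dots,Y_t$. The plan is *good* if $h_t\in C_t$ for every $t\le T$. In a good plan the $h_t$ are distinct and imperfect, and $X_t$ defeats $h_1,\dots,h_t$.

Let $Z$ be the fraction of plans that are good, divided by $\Delta_T$.

**Lemma 4** $\ \mathbb EZ\ge1-o(1)$.

**Proof:** Fix a plan. Let $A_t$ be the event that $h_u\in C_u$ for all $u\le t$. Given $h^*$, the set $C_t$ is independent of the sets that determine $A_{t-1}$ and $h_t$. Hence
$$\Pr[A_t]=\delta_t\big(\Pr[A_{t-1}]-\Pr[A_{t-1},\,h_t=h^*]\big).$$

Let $\Pr_0$ describe the same random sets with no strategy exempted, counting the run as failed if a feasible set becomes empty. Under $\Pr_0$, a given $h$ lies in $Y_t$ with probability
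$$\rho_t=\prod_{u<t}(1-\delta_u)e^{-g_u}.$$
Conditioning on this event gives the sets used before step $t$ exactly their original distribution given $h^*=h$. Therefore
$$\Pr[A_{t-1},\,h_t=h^*]=\frac1{N\rho_t}\sum_h{\Pr}_0[A_{t-1},\,h_t=h]\le\frac{\Delta_{t-1}}{N\rho_t}.$$
Dividing the recurrence by $\Delta_t$ and summing gives $\Pr[A_T]/\Delta_T\ge1-T/(N\rho_T)$.

Finally, $\rho_T\ge e^{-\Phi(T)}/(nT)$, while $\Phi(T)=((1-\varepsilon)^2+o(1))n$ and $\ln T=o(n)$. So $T/(N\rho_T)=o(1)$. $\Box$

**Lemma 5** $\ \mathbb EZ^2\le1+o(1)$.

**Proof:** Fix $h^*$ and two plans $\beta,\beta'$, using primes for the second run. Record where the runs can interfere with each other by the sets
$$J=\{t\ge2:h_t\in Y'_t\},\qquad J'=\{t\ge2:h'_t\in Y_t\}.$$
Let $\theta_u$ be the fraction of indices $a$ with $\beta(u,a)\ne\beta'(u,a)$. For any $J\subseteq\{2,\dots,T\}$, define
$$j_u=|\{t\in J:t>u\}|,\qquad w(J)=\prod_{t\in J}t,\qquad s(J)=\exp\Big(-\sum_{u<T}\theta_ug_uj_u\Big).$$

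*Two fixed plans.* We bound the probability that both plans are good with prescribed sets $J$ and $J'$. Expose the independent membership bits in three stages. The choice of bits to expose depends only on bits already seen, so the unexposed bits keep their original distribution.

1. Expose the $D$-sets used by $\beta$, and then $C_t\cap Y_t$ for $t=1,\dots,T$. This determines the first run. It is good with probability at most $\Delta_T$.

2. Expose the $D$-sets used by $\beta'$ but not by $\beta$. For each $t\in J$, the strategy $h_t$ must avoid those belonging to steps $u<t$. The $h_t$ are distinct and differ from $h^*$, so this has probability $s(J)$.

3. Expose $C_t\setminus Y_t$ for $t=1,\dots,T$. The strategy $h'_t$ is known before exposure $t$. If $t\ge2$ and $t\notin J'$, it must lie outside $Y_t$ and inside $C_t$, which has conditional probability at most $\delta_t$. These factors multiply to $\Delta_Tw(J')/\delta_1$.

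The probability is thus at most $\Delta_T^2\,s(J)w(J')/\delta_1$. Exchanging the plans gives the bound $\Delta_T^2\,s(J')w(J)/\delta_1$. Take the geometric mean of the two bounds, sum over $J$ and $J'$, and average over independent uniform plans. The Cauchy–Schwarz inequality gives
$$\mathbb EZ^2\le\frac1{\delta_1}\Big(\sum_J\sqrt{F(J)}\Big)^2,\qquad\text{where }F(J)=w(J)\,\mathbb E_{\beta,\beta'}\,s(J).\tag{3}$$

*Averaging over plans.* The plans agree at each pair $(u,a)$ independently with probability $1/B$. Put $y_u=g_u\min(j_u,ru)/k'$. Then
$$\mathbb E_{\beta,\beta'}\,s(J)\le\prod_{u<T}\big(B^{-1}+e^{-y_u}\big)^{k'}.$$
For $u<T$ we have $g_u\le(\ln T+R^2)/(Ru)$, and so
$$y_u\le\frac{\ln|\mathcal X|}{\sqrt n}\cdot\frac{\ln T+R^2}{R}=O\Big(\frac{\ln|\mathcal X|}{\sqrt{\ln n}}\Big).$$
This is at most $\frac12\ln B$ for large $n$, so $B^{-1}+e^{-y_u}\le(1+B^{-1/2})e^{-y_u}$. Since $Tk'B^{-1/2}=o(1)$, we obtain, uniformly in $J$,
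$$F(J)\le(1+o(1))\,w(J)\exp\Big(-\sum_{u<T}g_u\min(j_u,ru)\Big).\tag{4}$$

*The cost of one element of $J$.* List $J$ as $t_1<\dots<t_j$, and note that $t_i>i$. At most $\min(j_u,ru)$ indices $i$ satisfy both $i\le ru$ and $t_i>u$. Hence
$$\sum_{u<T}g_u\min(j_u,ru)\ge\sum_{i=1}^j\big(\Phi(t_i)-\Phi(\lceil i/r\rceil)\big).\tag{5}$$
We claim that for large $n$ and all integers $1\le i<t$,
$$\Phi(t)-\Phi(\lceil i/r\rceil)\ge\ln t+4\ln(t/i)+R/2.\tag{6}$$
The left side is the integral of $R+z/R$ over $\ln\lceil i/r\rceil\le z\le\ln t$.

If $i\le r$, the integral is at least $R\ln t$. As $t\ge2$ and $R$ is large, this is at least $5\ln t+R/2$.

If $i>r$, then $\lceil i/r\rceil\le2i/r$, so the interval has length at least $R+\ln(t/i)$. Its top part of length $R$ contributes at least $R^2+\ln t-R$. The remainder contributes at least $R\ln(t/i)$. This proves (6).

*Summing over $J$.* By (4), (5) and (6),
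$$\sqrt{F(J)}\le(1+o(1))\,e^{-Rj/4}\,(j!)^2\prod_{t\in J}t^{-2}.$$
Comparing coefficients in $\prod_{t\ge1}(1+x^2/t^2)=\sinh(\pi x)/(\pi x)$ shows that
$$\sum_{|J|=j}\ \prod_{t\in J}t^{-2}\le\frac{\pi^{2j}}{(2j+1)!}\le\frac{\pi^{2j}}{(j!)^2}.$$
It follows that
$$\sum_J\sqrt{F(J)}\le(1+o(1))\sum_{j\ge0}\big(\pi^2e^{-R/4}\big)^j=1+o(1).$$
Substituting in (3) proves the lemma. $\Box$

**Proof of Theorem 3:** By the two lemmas,
$$\Pr[Z>0]\ge(\mathbb EZ)^2/\mathbb EZ^2\ge1-o(1),$$
and none of the estimates depends on $L_1$.

Given a good plan, define $L_2$ as follows. On a nonempty subset of $\{h_1,\dots,h_T\}$ with largest index $t$, it returns $X_t$. On the empty set it returns a strategy that defeats nothing. On any other set of imperfect strategies it returns $x^*$. The covering algorithm then produces the $T$ imperfect strategies $h_1,\dots,h_T$.

The statement about randomized learners follows by averaging over the coins and fixing the game. $\Box$

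Suppose that $L_1$, once its coins are fixed, depends only on the current feasible set. Then the same $L_2$ defeats every competitive algorithm that passes to $L_1$ all second-player strategies it has seen. By induction, the teams of the plan that such an algorithm has seen always form an initial segment $X_1,\dots,X_t$, and $L_1$ can only answer $h_{t+1}$.

### 5.2 A Matching Upper Bound

A learner with no memory at all attains the bound of Theorem 3.

**Theorem 6** *Assume (1). For every game, all but an $o(1)$ fraction of preference orders have the following property: for every $L_2$, the covering algorithm finds a perfect strategy within $e^{(1+o(1))\Lambda}$ steps.*

**Proof:** A long run contains a long chain that appears in preference order. In a random order such a chain must be spread thinly. Reaching its end then eliminates many highly preferred strategies, and with them most of the feasible set.

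Let $\mathcal F$ be the family of sets defeated by teams, so $|\mathcal F|\le e^d$. Put $\theta=\sqrt n$, $m=\lceil d\rceil$ and $r=1+\lceil4d/\theta\rceil$. For $i\ge0$, let
$$a_i=mr^i,\qquad w_i=a_{i+1}-a_i,\qquad j_i=w_i/m,\qquad M_i=\lfloor w_ij_ie^{-\theta-2}\rfloor.$$
We show that with probability $1-o(1)$, two properties hold for every $i$ and every set $S$ obtained by removing $a_i$ members of $\mathcal F$ from $\mathcal H$. Call the first $M_i$ elements of $S$, or all of $S$ if it is smaller, its *head*.

**(A)** Let $Z_1,\dots,Z_{j_i}\in\mathcal F$ and $P_l=Z_l\setminus(Z_1\cup\dots\cup Z_{l-1})$. The head has no subsequence consisting of $m$ elements of $P_1$, then $m$ elements of $P_2$, and so on through $P_{j_i}$.

**(B)** If $S'$ is obtained from $S$ by removing $w_i$ further members of $\mathcal F$, and $S'$ misses the head, then $M_i|S'|\le2da_{i+1}|S|$.

For (A), drop the subscript $i$, and fix the sets and $w$ positions in the head. Given which elements occupy these positions, their order is uniform. The $P_l$ are disjoint, so the pattern occurs with probability at most $(m!)^j/w!\le(e/j)^w$. There are at most $(eM/w)^w$ choices of positions, which gives probability at most $e^{-\theta w}$ for fixed sets. There are at most $e^{(a+j)d}\le e^{\theta w/4+w}$ choices of sets. The total failure probability is at most $\sum_ie^{-\theta w_i/2}=o(1)$.

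For (B), a fixed $S'$ that violates the inequality misses the head with probability at most $(1-|S'|/|S|)^{M_i}\le e^{-2da_{i+1}}$. There are at most $e^{da_{i+1}}$ pairs $(S,S')$, and $\sum_ie^{-da_{i+1}}=o(1)$.

Now fix an order with both properties and any $L_2$. Let $S_t$ be the feasible set after $t$ teams have been returned. Suppose at least $a_{i+1}$ teams are returned, and let $Z_l$ be the set defeated by team number $a_i+lm$. The strategies $h_t$ with $a_i<t\le a_{i+1}$ lie in $S_{a_i}$, appear in preference order, and form the pattern in (A). The last of them is therefore outside the head of $S_{a_i}$. Every member of $S_{a_{i+1}}$ comes later still, so (B) applies.

If $M_i\ge1$, then $M_i\ge\frac12w_ij_ie^{-\theta-2}$. Using $a_{i+1}\le2w_i$ and $j_i\ge r^i$, we get
$$\frac{|S_{a_{i+1}}|}{|S_{a_i}|}\le8de^{\theta+2}r^{-i}\le e^{2\theta}r^{-i}.$$
If $M_i=0$, the last expression exceeds 1, so it is again an upper bound.

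Suppose $a_q$ teams are returned. The perfect strategy remains feasible, so
$$0\le\ln|S_{a_q}|\le n+2\theta q-\tfrac12q(q-1)\ln r.$$
Since $\ln r=\Theta(\ln n)$, this forces $q\le(1+o(1))\sqrt{2n/\ln r}$. For the largest such $q$, the run has at most $a_{q+1}=e^{(1+o(1))\Lambda}$ steps. $\Box$

## 6 A Competitive Algorithm That Forgets

In the lower bounds of Sections 4 and 5, each retained team gives $L_2$ more control over the future feasible sets. This suggests retaining very few teams.

The *forgetful algorithm* uses a preference-order learner, and it must be able to compare two returned strategies in that order. It keeps a set $A$ of second-player strategies, initially empty. With $M=\lceil5d\rceil$, it repeats the following phase.

1. Let $h_0=L_1(A)$.
2. For $t=1,\dots,M$, let $X_t=L_2(\{h_0,\dots,h_{t-1}\})$ and $h_t=L_1(A\cup X_t)$. If $L_2$ reports failure, stop and output $h_{t-1}$.
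3. Find the $t$ for which $h_t$ is last in the preference order. Add $X_t$ to $A$, and discard everything else from the phase.

The output is perfect, because the earlier strategies of its phase have already been defeated.

**Theorem 7** *For every game with $d\ge1$, all but a $1/N$ fraction of preference orders have the following property: for every $L_2$, the forgetful algorithm stops after $O(dn)$ calls to the learners.*

**Proof:** Let $S_i$ be the feasible set for $A$ after $i$ complete phases. In phase $i$, the strategies $h_0,\dots,h_M$ are distinct members of $S_{i-1}$. The least preferred of them is not among the first $M$ elements of $S_{i-1}$, and it is the first element of $S_i$. So the following event $E_i$ occurs: the first $M$ elements of $S_{i-1}$ lie outside $S_i$.

Let $q=2\lceil\log_2N\rceil$. Fix any sequence of $q$ teams, with nonempty feasible sets $\mathcal H=S_0\supseteq\dots\supseteq S_q$, and choose the order at random. The event $E_i$ depends only on how $S_{i-1}\setminus S_i$ is interleaved with $S_i$. This is independent of the order induced on $S_i$, which determines all later events. The events are therefore independent.

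At least $q/2$ indices satisfy $|S_i|\ge|S_{i-1}|/2$, and for each of them $\Pr[E_i]\le2^{-M}$. The probability that some sequence of teams satisfies all $q$ events is thus at most
$$e^{dq}\,2^{-Mq/2}\le1/N.$$
For every other order, the algorithm stops within $q$ phases, each of which makes at most $2M+1$ calls. $\Box$

Under (1), Theorem 1 shows that this number of calls is optimal up to a constant factor.

In Theorems 6 and 7, the union bounds range over a family of at most $e^d$ subsets of $\mathcal H$ that includes all sets defeated by teams. They use nothing else about the game. We may therefore take one family for many games at once. This gives statements in which no coins appear.

**Corollary 8**

*(a) Consider any collection of at most $2^s$ games on $\mathcal H$ and $\mathcal X$ with specification numbers at most $k'$. There is one preference order with which the forgetful algorithm, run with $d+s$ in place of $d$, solves all of them in $O((d+s)n)$ calls against every $L_2$.*

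*(b) Consider the relabeled guessing games with $I=\lceil n\rceil+4$, and take the worst case over games and over $L_2$. With the best preference order, the covering algorithm takes $\exp(\Theta(\sqrt{n\ln n}))$ steps. With a suitable preference order, the forgetful algorithm makes $O(n^3)$ calls.*

**Proof:** In (a), the combined family has at most $e^{d+s}$ members. In (b), it has $e^{O(n^2)}$ members, so the upper bounds follow from the proofs of Theorems 6 and 7 with $d=\Theta(n^2)$. The lower bound is Theorem 2 with $r=\lceil n\rceil$. $\Box$

## 7 Open Questions and Future Directions

The games of Theorem 3 are random, and the proof gives no efficient way to find a good plan. Theorem 2 uses games with small circuits, but applies only to preference orders. Which other deterministic learners can be defeated on games with small circuits?

The order in Corollary 8(a) is obtained by counting. An explicit order with the same property would be of interest. It would also be useful to know whether a deterministic competitive algorithm can match Theorem 7 without comparing strategies in the order.

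Our lower bounds say nothing about learners that use the rules of the game beyond their feasible sets. Some limited access to the rules may be enough to make the covering algorithm polynomial with fixed coins.

## 8 Conclusion

For blind learners, the polynomial bound on the covering algorithm depends on the second-player learner being unable to anticipate the first. Once the coins are fixed, the best such learner needs $\exp((1+o(1))\sqrt{\ln N\ln\ln N})$ steps on $N\times N$ games with $k=k'=1$. Retaining every opponent prevents cycles, but it also lets the opposing learner prepare ever longer chains. With almost every preference order, retaining one well-chosen team per phase avoids both problems at the optimal cost.
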